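\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aall}{\mathcal{A}_{all}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\title{Network Shuffling: Privacy Amplification via a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liew et al.\ showed that locally randomized reports gain central differential privacy when they are relayed along random walks on a graph. We give a short proof of their theorem, with the same constants and the full range of privacy parameters, for both pure and approximate local randomizers. It rests on one identity, obtained by exchanging two users, and on Hoeffding's lemma. It needs no reduction to uniform shuffling, no decomposition into clones or a blanket, and no composition theorem.

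The original proof treats all reports as having the same position distribution. Ours covers that setting, and also covers walks started at their owners once they have mixed. Some such condition is necessary: read as a claim about every number of rounds, the theorem is false, and we give a counterexample.
\end{abstract}

\section{Introduction}

A service that collects data under differential privacy (DP) \cite{DMNS} must decide whom its users have to trust. In the central model they trust a curator with their raw data. In the local model \cite{KLNRS} they trust nobody, and pay for it in accuracy. The shuffle model lies in between: an intermediary hides who sent which report, and this strengthens the local guarantee by a factor of order $\sqrt n$ for $n$ users \cite{CSUZZ,EFMRTT}.

Network shuffling, proposed by Liew et al.\ \cite{LTTKCY}, removes the intermediary. Each report takes a random walk among the users, and its last holder submits it. Their main result \cite[Theorem 5.3]{LTTKCY} is that this also amplifies privacy. Their proof chains together several tools of privacy accounting. A later analysis \cite{WOW} reduces the problem to uniform shuffling, and so relies on the amplification theorem for that model.

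\subsection{Our Contributions}

We argue directly. Take two datasets in which user~1 holds $x$ and $x'$ respectively. Give a second user the record $x'$ in the first dataset and the record $x$ in the second. If the server cannot tell the two users apart, the modified datasets produce the same output distribution. Each modification multiplies probabilities by a likelihood ratio. Averaged over the choice of the second user, this ratio is a mean of $n-1$ independent variables with expectation one, so it is close to one. Hence the original output distributions were already close.

Table~\ref{tab:compare} compares this argument with the earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.25\textwidth}p{0.67\textwidth}}
\toprule
Proof & Steps for a pure local randomizer\\
\midrule
Swapping \cite{LTTKCY} & Conditioning on report counts, reduction to swapping, a posterior bound, advanced joint convexity, advanced composition, McDiarmid's inequality\\[2pt]
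Via the blanket \cite{BBGN} & Reduction to uniform shuffling, mixture decomposition, conditioning on the blanket users, Hoeffding's inequality, averaging over the blanket size\\[2pt]
Via clones \cite{WOW,FMT} & Reduction to uniform shuffling, mixture decompositions, simulation from clone counts, binomial tail bounds, advanced joint convexity\\[2pt]
\textbf{This paper} & The identity \eqref{eq:exchange}, Hoeffding's lemma\\
\bottomrule
\end{tabular}
\caption{Routes to privacy amplification by network shuffling.}
\label{tab:compare}
\end{table}

Our results are the following.
\begin{itemize}
\item We prove the guarantee of \cite[Theorem 5.3]{LTTKCY} for every common position distribution, and for walks started at their owners after an explicit mixing time (Theorem~\ref{thm:main}). The core of the argument is the one-page proof in Section~\ref{sec:core}.
\item We show that the guarantee can fail before the walks have mixed (Proposition~\ref{prop:counter}).
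\item We derive from the same identity the known rate $e^{\eps_0/2}/\sqrt n$ for large $\eps_0$ (Section~\ref{sec:large}). The main proof does not use this.
\end{itemize}

\section{Preliminaries and Notations}

\noindent\textbf{Terminology.}
User $u\in[n]$ holds a \emph{record} $x_u$ and turns it into a \emph{report} with distribution $R(x_u)$. We write $y_+=\max(y,0)$, and logarithms are natural. For measures, $\mu\le c\mu'$ means that $\mu(S)\le c\mu'(S)$ for every measurable $S$. The total variation distance is $TV(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$.

\subsection{Differential Privacy}

A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-DP} if
\[
\Pr[\mathcal M(D)\in S]\le e^{\eps}\Pr[\mathcal M(D')\in S]+\delta
\]
for every event $S$ and all datasets $D,D'$ that differ in one record. We call $R$ an \emph{$(\eps_0,\delta_0)$-DP local randomizer} if it has this property on datasets of size one. When $\delta_0=0$ we call it $\eps_0$-DP, or \emph{pure}. This means that $R(x)\le e^{\eps_0}R(x')$ for all $x,x'$.

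\subsection{Privacy Amplification Techniques}

Erlingsson et al.\ \cite{EFMRTT} analyze uniform shuffling one output at a time and compose the losses. Liew et al.\ adapt that method. The privacy blanket of Balle et al.\ \cite{BBGN} and the clones of Feldman, McMillan and Talwar \cite{FMT} instead split the report distributions into a shared part and a remainder. Su, Cheng and Wang \cite{SCW} give a common account of these decompositions.

The closest earlier result is due to Wu, Ohrimenko and Wirth \cite{WOW}. They show that network shuffling with sufficiently long walks attains the rate of \cite{FMT}, whatever the topology. We claim neither that rate nor its independence of the topology as new.

The closest earlier method is the blanket, which also applies Hoeffding's bound to a sum of differences of likelihood ratios. There the sum runs over a random set of blanket samples. Ours runs over the actual reports of all other users, which is why no decomposition or conditioning on such a set is needed.

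Several other ingredients have precedents. Dominating one user's distribution by every other user's is the starting point of \cite{FMT}. The conversion of approximate randomizers to pure ones, which we reprove, is also in \cite{FMT}. Overwriting the record of a random user is the random replacement of \cite{BKMTT}. The two extreme cases in our proof correspond to the two components of the randomized response representation of \cite{KOV}. What we have not seen before is the use of \eqref{eq:exchange} to prove amplification. Unlike \cite{EFMRTT,FMT}, we treat only a fixed, non-adaptive randomizer, which is what the protocol uses.

\section{The Protocol of Network Shuffling}

\subsection{Random Walks on Graphs}

Let $G$ be a simple, connected, non-bipartite graph on $[n]$, so that $n\ge3$. Write $d_u$ for the degrees, $M$ for the transition matrix of the simple random walk, and $\pi_u=d_u/\sum_v d_v$ for its stationary distribution. Let $1=\alpha_1>\alpha_2\ge\dots\ge\alpha_n>-1$ be the eigenvalues of $M$. The spectral gap is $\alpha=1-\max_{j\ge2}|\alpha_j|$.

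We recall a standard mixing estimate \cite{Lov}. The symmetric matrix with entries $\sqrt{\pi_u/\pi_i}\,M_{ui}$ has orthonormal eigenvectors $e_j$ with eigenvalues $\alpha_j$, and $e_1(u)=\sqrt{\pi_u}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mix}
\left|\frac{(M^t)_{ui}}{\pi_i}-1\right|
=\frac{\bigl|\sum_{j\ge2}\alpha_j^t\,e_j(u)e_j(i)\bigr|}{\sqrt{\pi_u\pi_i}}
\le\frac{e^{-\alpha t}}{\pi_{\min}}.
\end{equation}

\subsection{Reporting Protocol and Threat Model}

In the protocol $\Aall$ of \cite{LTTKCY}, user $u$ draws $Y_u\sim R(x_u)$. The report is relayed to a final holder $V_u$, whose distribution $P_u$ we call its \emph{position distribution}. All the $Y_u$ and $V_u$ are independent, and $P_u$ does not depend on the data. Each user then submits the reports she holds, as an unordered collection.

As in \cite{LTTKCY}, the server learns who submits each report, but does not observe the relaying or collude with users. Its view is therefore the multiset of the pairs
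\[
Z_u=(V_u,Y_u),\qquad u\in[n].
\]

Let $\kappa\in[1,\infty]$ be the least number such that $P_u\le\kappa P_v$ for all users $u,v$. We consider two scenarios.
\begin{itemize}
\item \textbf{Common distribution.} All $P_u$ equal one arbitrary distribution $P^G$, for example $\pi$. Then $\kappa=1$. This is the setting of the proof in \cite{LTTKCY}: its Lemma~5.1 allocates all reports by one vector $P^G$, and its Section~6 takes the assignment to be uniform given the report counts.
\item \textbf{Finite time.} Each report starts at its owner and takes $t$ steps, so $P_u(i)=(M^t)_{ui}$. By \eqref{eq:mix}, $\kappa\le\frac{1+1/7}{1-1/7}=\frac43$ whenever
\[
t\ge t_*:=\alpha^{-1}\log(7/\pi_{\min}).
\]
On regular graphs $t_*=\alpha^{-1}\log(7n)$, and on every graph $t_*\le\alpha^{-1}\log(7n^2)$.
\end{itemize}

\section{Privacy Analysis}

We state the main theorem here and discuss its scope. The full proof is in Section~\ref{sec:proofs}.

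\subsection{Preparations}

The one result we quote is \emph{Hoeffding's lemma} \cite{Hoe}: if $Y$ takes values in an interval of length $\ell$, then $\E e^{\theta(Y-\E Y)}\le e^{\theta^2\ell^2/8}$ for all real $\theta$.

Throughout, $\delta,\delta_1,\delta_2\in(0,1)$. For $\sigma\ge0$ define the increasing function
\[
\tau(\sigma)=\frac{\sigma^2}{2}+\sigma\sqrt{2\log(1/\delta)}.
\]

\subsection{$\Aall$ with Stationary Distribution}

\begin{thm}[``All'' protocol]\label{thm:main}
Suppose that $\kappa\le4/3$, as holds for every common distribution and at every time $t\ge t_*$. For any $q\ge1/n$ put
\[
\eps_1=\sqrt{\Bigl(1-\frac1n\Bigr)q}+\sqrt{\frac{\log(1/\delta_2)}{n}}.
\]
\begin{enumerate}
\item[(a)] If $R$ is $\eps_0$-DP, then $\Aall$ is $(\eps,\delta+\delta_2)$-DP with
\begin{equation}\label{eq:main}
\eps=\frac{(e^{\eps_0}-1)^2e^{4\eps_0}\eps_1^2}{2}
+\eps_1\sqrt{2(e^{\eps_0}-1)^2e^{4\eps_0}\log\frac1\delta}.
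\end{equation}
\item[(b)] If $R$ is $(\eps_0,\delta_0)$-DP and $\delta_0\le\delta_1$, then $\Aall$ is $\bigl(\eps',\,\delta+\delta_2+n(e^{\eps'}+1)\delta_1\bigr)$-DP, where $\eps'$ is \eqref{eq:main} with $8\eps_0$ in place of $\eps_0$. The same holds with $2\eps_0$ in place of $8\eps_0$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof sketch.}
Exchanging two users expresses the change in the probability of an event through centered averages of independent bounded variables. Hoeffding's lemma bounds these averages, which gives Theorem~\ref{thm:core}. Part (a) follows by comparing constants, and part (b) by clipping densities.

\medskip
\noindent\textbf{Interpretations.}
The bounds of \cite[Theorem 5.3]{LTTKCY} are the cases
\[
q=\sum_i(P^G_i)^2\qquad\text{and}\qquad q=\sum_i\pi_i^2+(1-\alpha)^{2t}.
\]
Both values are at least $1/n$, by Cauchy--Schwarz. For approximate randomizers, \cite{LTTKCY} assumes
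\[
\delta_0\le\frac{(1-e^{-\eps_0})\,\delta_1}{4e^{\eps_0}\Bigl(2+\frac{\log(2/\delta_1)}{\log(1/(1-e^{-5\eps_0}))}\Bigr)},
\]
which implies our hypothesis $\delta_0\le\delta_1$.

\subsection{Finite-Time Privacy Guarantees}

The statement in \cite{LTTKCY} places no lower bound on $t$. For walks started at their owners, it cannot be proved in that generality.

\begin{prop}\label{prop:counter}
There are graphs and a pure local randomizer for which the conclusion of Theorem~\ref{thm:main}(a) fails at $t=1$, both for $q=\max_u\sum_iP_u(i)^2$ and for $q=\sum_i\pi_i^2+(1-\alpha)^{2t}$.
\end{prop}

\begin{proof}
For $k\ge2$, take a clique on $N=k^3$ vertices and a set $B$ of $k$ of them. Add a set $A$ of $k$ new vertices, each joined to all of $B$. Finally add user~1, joined to all of $A$.

Every degree is at least $k$, so $\sum_iP_u(i)^2=1/d_u\le1/k$. Also $\sum_i\pi_i^2\le\max_i\pi_i=O(1/N)$, and
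\[
1+(1-\alpha)^2\le\operatorname{tr}M^2=\sum_{\text{edges }\{u,v\}}\frac{2}{d_ud_v}
\le\frac{N}{N-1}+\frac{2k^2}{(k+1)N}+\frac{2}{k+1}.
\]
Thus both values of $q$ are $O(1/k)$.

Let $R$ report a bit truthfully with probability $3/4$, so that $\eps_0=\log3$, and let $\delta=\delta_2=n^{-2}$. Then \eqref{eq:main} tends to $0$ as $k\to\infty$. Consider the event that some user in $A$ submits a report equal to $1$. User~1's report always lands in $A$. Any other report that lands there comes from $B$, and the probability that one does is at most $k\cdot k/N=1/k$. So the event has probability at least $3/4$ if $x_1=1$, and at most $1/4+1/k$ if $x_1=0$. For large $k$ this violates $(\eps,\delta+\delta_2)$-DP.
\end{proof}

The statement in \cite{LTTKCY} passes from the first value of $q$ to the second through the inequality $\sum_i(P^G_i)^2\le\sum_i\pi_i^2+(1-\alpha)^{2t}$. We do not need this inequality. It is true on regular graphs, where a walk from $u$ has $\sum_iP_u(i)^2=\sum_j\alpha_j^{2t}e_j(u)^2$. It is false in general. For one step from a leaf attached to a clique, the left side is $1$, while the trace bound above makes the right side $O(1/n)$.

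\section{Detailed Privacy Analysis of $\Aall$}\label{sec:proofs}

\subsection{Exchanging Two Users}\label{sec:core}

\begin{thm}\label{thm:core}
If $R$ is $\eps_0$-DP and $\kappa<\infty$, then $\Aall$ is $\bigl(\log(1+\tau(\sigma)),\,\delta\bigr)$-DP, where
\[
\sigma=\frac{\kappa e^{\eps_0}\sinh\eps_0}{\sqrt{n-1}}.
\]
\end{thm}

\begin{proof}
We may assume that $\eps_0>0$ and that $D,D'$ differ at user~1. Let $\nu$ and $\nu'$ be the distributions of $Z_1$ under $D$ and $D'$. For $u\ge2$, let $\nu_u=P_u\otimes R(x_u)$ be the distribution of $Z_u$. With $K=\kappa e^{\eps_0}$ we have
\begin{equation}\label{eq:dom}
e^{-\eps_0}\nu'\le\nu\le e^{\eps_0}\nu',\qquad \nu,\nu'\le K\nu_u.
\end{equation}

An event in the server's view is a set $T$ of tuples $(z_1,\dots,z_n)$ that is invariant under permuting coordinates. Let $p$ and $p'$ be its probabilities under $D$ and $D'$. Define the following functions of $Z_2,\dots,Z_n$:
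\[
F=\nu\{z:(z,Z_2,\dots,Z_n)\in T\},\qquad
r_u=\frac{d\nu}{d\nu_u}(Z_u),\qquad
W=\frac1{n-1}\sum_{u\ge2}r_u.
\]
Define $F',r'_u,W'$ in the same way from $\nu'$. Then $\E F=p$, $\E F'=p'$ and $\E r_u=\E r'_u=1$.

\smallskip
\emph{The exchange.}
Multiplying by $r'_u$ changes the distribution of $Z_u$ to $\nu'$. So $\E[Fr'_u]$ is the probability of $T$ when $Z_1\sim\nu$ and $Z_u\sim\nu'$. Likewise $\E[F'r_u]$ is its probability when $Z_1\sim\nu'$ and $Z_u\sim\nu$. These are equal, because $T$ is symmetric. Averaging over $u$ gives
\begin{equation}\label{eq:exchange}
\E[FW']=\E[F'W].
\end{equation}

By \eqref{eq:dom}, $F=\rho F'$ for a random $\rho\in[e^{-\eps_0},e^{\eps_0}]$. Put $X_c=(W-1)-c(W'-1)$. Then \eqref{eq:exchange} gives
\[
p-p'=\E\bigl[F'(W-1)-F(W'-1)\bigr]=\E[F'X_\rho].
\]
Since $X_c$ is affine in $c$, we have $X_\rho\le\max_{c=e^{\pm\eps_0}}X_c$ pointwise. Writing $\tau=\tau(\sigma)$ and using $0\le F'\le1$, we obtain
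\begin{equation}\label{eq:two}
p-p'\le\tau p'+\sum_{c=e^{\pm\eps_0}}\E(X_c-\tau)_+.
\end{equation}

\emph{The tail bound.}
Let $\ell=2K\sinh\eps_0$. By \eqref{eq:dom}, almost surely
\[
r_u-e^{-\eps_0}r'_u\in[0,\ell]\qquad\text{and}\qquad r_u-e^{\eps_0}r'_u\in[-\ell,0].
\]
So for either value of $c$, $X_c$ is the centered average of $n-1$ independent variables, each confined to an interval of length $\ell$. Hoeffding's lemma gives $\E e^{\lambda X_c}\le e^{\lambda^2\sigma^2/2}$.

Put $b=\sqrt{2\log(1/\delta)}$, so that $\tau=\sigma(\sigma/2+b)$, and take $\lambda=1+b/\sigma$. As $\lambda\ge1$, we have $y_+\le e^{\lambda y-1}$ for all real $y$. Hence
\[
\E(X_c-\tau)_+\le e^{\lambda^2\sigma^2/2-\lambda\tau-1}=e^{-b(\sigma+b)/2-1}\le\delta/e.
\]
Substituting into \eqref{eq:two} yields $p\le(1+\tau)p'+\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Pure randomizers.}
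Suppose first that $e^{\eps_0}<2$ and $\delta_2>1/2$. In the notation above, $F\le2F'$, so $p-p'\le p/2<\delta_2$ and (a) holds.

Otherwise $e^{\eps_0}\ge2$ or $\log(1/\delta_2)\ge\log2>2/3$. In both cases, $q\ge1/n$ and $n\ge3$ give
\[
e^{\eps_0}\eps_1\sqrt{n-1}\ \ge\ e^{\eps_0}\Bigl(\tfrac23+\sqrt{\tfrac23\log(1/\delta_2)}\Bigr)\ \ge\ \tfrac43\ \ge\ \kappa.
\]
Since $\sinh\eps_0\le e^{\eps_0}-1$, it follows that $\sigma\le a:=(e^{\eps_0}-1)e^{2\eps_0}\eps_1$. The right side of \eqref{eq:main} is $\tau(a)\ge\log(1+\tau(\sigma))$, so Theorem~\ref{thm:core} proves (a).

\medskip
\noindent\textbf{Approximate randomizers.}
Fix a record $x_0$. Given $x$, let $f$ and $f_0$ be the densities of $R(x)$ and $R(x_0)$ with respect to their sum. Let $g$ be $f$ clipped to the interval $[e^{-\eps_0}f_0,e^{\eps_0}f_0]$. The local guarantee, applied to the sets $\{f>g\}$ and $\{f<g\}$, gives
\[
\int(f-g)_+\le\delta_0\qquad\text{and}\qquad\int(g-f)_+\le\delta_0.
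\]
If $\int g\le1$, some convex combination $\tilde f$ of $g$ and $e^{\eps_0}f_0$ has integral one. Then $\tilde f\ge g$, so $\int(f-\tilde f)_+\le\delta_0$. If $\int g>1$, combine $g$ with $e^{-\eps_0}f_0$ instead. Then $\tilde f\le g$, so $\int(\tilde f-f)_+\le\delta_0$. Either way, the distribution $\tilde R(x)$ with density $\tilde f$ satisfies
\[
TV(R(x),\tilde R(x))\le\delta_0,\qquad e^{-\eps_0}R(x_0)\le\tilde R(x)\le e^{\eps_0}R(x_0).
\]

Thus $\tilde R$ is $2\eps_0$-DP, and hence also $8\eps_0$-DP. Replacing $R$ by $\tilde R$ for all $n$ users changes the probability of any event by at most $n\delta_0\le n\delta_1$. Part (a), applied to $\tilde R$, now gives
\[
p-n\delta_1\le e^{\eps'}(p'+n\delta_1)+\delta+\delta_2,
\]
which is (b).\qed

\subsection{The Rate for Large $\eps_0$}\label{sec:large}

Table~1 of \cite{LTTKCY} lists the rate $O(e^{1.5\eps_0}/\sqrt n)$, although the second term of \eqref{eq:main} grows like $e^{3\eps_0}$. Identity \eqref{eq:exchange} also gives the listed rate, and indeed the better one of \cite{FMT,WOW}.

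\begin{prop}
Let $R$ be $\eps_0$-DP, let $\delta\le1/2$, and put $\eta=2\sqrt{\kappa e^{\eps_0}\log(1/\delta)/(n-1)}$. If $\eta\le1/2$, then $\Aall$ is $(\log(1+4\eta),\delta)$-DP.
\end{prop}

\begin{proof}
By \eqref{eq:exchange},
\[
(1-\eta)p-(1+\eta)p'=\E[F(1-W'-\eta)]+\E[F'(W-1-\eta)].
\]
Put $L=\log(1/\delta)$ and $\lambda=2L/\eta\ge2$, so that $\lambda K/(n-1)=\eta/2$. Each $r_u$ lies in $[0,K]$ and has mean one, so $\E r_u^2\le K$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives
\[
\E e^{\pm\lambda(W-1)}\le e^{\lambda^2K/(n-1)}=e^{L},
\]
and the same holds for $W'$. Since $y_+\le e^{\lambda y-1}/\lambda$, each of the two expectations in the first display is at most $e^{L-2L-1}/2=\delta/(2e)$. Dividing by $1-\eta\ge1/2$ gives $p\le(1+4\eta)p'+\delta$.
\end{proof}

If $\eta>1/2$, the local guarantee already satisfies $\eps_0\le2\eta e^{\eps_0}$. So for bounded $\kappa$ the rate $O\bigl(e^{1.5\eps_0}\sqrt{\log(1/\delta)/n}\bigr)$ holds for every $\eps_0$.

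\section{Conclusion}

The privacy guarantee of network shuffling follows from the symmetry of the server's view under an exchange of two users, together with Hoeffding's lemma. The graph enters the proof only through the ratio $\kappa$.

For walks started at their owners, Theorem~\ref{thm:main} applies from time $t_*$ on. This has the same order as the time $\alpha^{-1}\log n$ used in the experiments of \cite{LTTKCY}, but is larger. Proposition~\ref{prop:counter} shows that a condition on $t$ cannot be dropped. We have not determined the best such condition, nor whether the spectral form of the bound holds at all times on regular graphs.

\end{document}
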